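# Should backruns be auctioned or raffled?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sale of backrun slots in a laminated batch, where an arbitrageur who wins two consecutive slots can sandwich the order between them. The market is frictionless, the arbitrageurs are identical, risk neutral and equally informed, and bids are sealed and simultaneous.

For first-price auctions with two bidders, we find each trader's expected loss in every Nash equilibrium, on an arbitrary liquidity curve. It is the loss predicted by Macpherson's lamination equation when the chance of completing a sandwich is drawn uniformly from $[0,1]$. Under linear price impact it grows logarithmically with the trader's slippage tolerance. More competition does not remove it: for any number $N\ge2$ of bidders, the total loss of the batch before rebates is within a factor of four of the two-bidder value in every coarse correlated equilibrium.

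Competition does work if slots are raffled in proportion to spending. For linear or constant product pools, and exact-input orders that tolerate at least their own price impact, the total loss in every coarse correlated equilibrium is then within a factor $1+O(N^{-1/2})$ of its unmanipulated value.

> *The lot causeth contentions to cease, and parteth between the mighty.*
>
> Proverbs 18:18

**Contents.** 1 Introduction · 2 Model · 3 Generalisations

## 1 Introduction

An order executed on an automated market maker pushes the pool's price away from the price elsewhere. The right to trade next is therefore valuable, and services such as MEV-Share and MEV Blocker auction it. They sell backruns and refuse frontruns, with the aim of shielding traders from sandwiches.

However, when several orders reach the same pool, the slot after one order is also the slot before the next. A seller of backruns is then offering both halves of a sandwich as separate lots. Whether traders are protected depends on how those lots are bid for.

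### 1.1 Putting a price on consecutive slots

**Laminated batches.** Macpherson [1] models this situation by a batch
$$[\ \mathtt{arb}(y_0),\ \text{order }1,\ \mathtt{arb}(y_1),\ \dots,\ \text{order }K,\ \mathtt{arb}(y_K)\ ].$$
The holder of slot $k$ moves the pool to a depth $y_k$ of her choosing, her *quote*. The quote $0$, called *passthrough*, restores the reference price.

**Manipulation.** A quote $s$ costs its author an amount $C(s)$ and makes the next slot worth $X(s)$. Suppose she also holds the next slot with conditional probability $q$, the *coupling*. Then the most she can earn from the intervening order is
$$V(q)=\max_s\,\{qX(s)-C(s)\}.$$
The first-order condition is the symmetric form of the *lamination equation* of [1]. There the allocation of slots, and hence $q$, is an input, and the incentives created by an auction are left open.

**Competition.** In an auction, the coupling can be bought. If bids reflect passthrough values, a small overbid on two slots secures a sandwich. But a bidder who displaces the price makes the second slot a large prize for her rivals. We determine where these two forces balance.

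### 1.2 Results

Let $L_k$ be the expected loss of trader $k$ relative to trading at the reference price, before rebates. Let $L_0$ be the pool's loss to the top-of-block arbitrage, and put $L=\sum_{k=0}^KL_k$. We compare $L$ with its value $L^\circ$ under passthrough pricing and with
$$L^*=\sum_{k=0}^K L_k^*,\qquad L_k^*=2\int_0^1V_k(q)\,dq .$$
All results assume the frictionless model of §2, with identical, equally informed arbitrageurs who bid simultaneously.

**1.1 Theorem** (Uniform coupling law, 2.8 and 2.10). *Suppose two arbitrageurs bid in first-price auctions. Nash equilibria exist. In every one, and for every $k$, both $L_k$ and the expected revenue of slot $k$ equal $L_k^*$. If optimal quotes are unique, the quote faced by each trader is distributed as the optimal quote for a coupling uniform on $[0,1]$. The same outcome arises in some Nash equilibrium for every $N\ge2$.*

**1.2 Theorem** (Limits of competition, 2.11 and 2.15). *For any $N\geq2$, every coarse correlated equilibrium of the first-price auctions satisfies*
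$$\tfrac14L^*\le L\le \tfrac{2N}{N-1}L^*.$$
*For identical orders with linear price impact, as slippage tolerance tends to infinity, the limit points of $L/L^*$ over such equilibria are exactly $[\frac12,\frac{2N}{N-1}]$.*

Changing the payment rule does not help in symmetric equilibria without ties. So long as the highest bid wins, the same bounds hold there trader by trader (Theorem 3.1). Changing the allocation rule does help. In a *raffle*, every bid is paid and each slot is drawn with probability proportional to bids.

**1.3 Theorem** (Raffles restore passthrough losses, 3.2). *Suppose the orders are regular in the sense of Definition 2.4. This includes exact-input orders on linear or constant product pools that tolerate at least their own impact. Put $\delta=\sqrt{3/(N+2)}$. Every coarse correlated equilibrium of the raffle satisfies*
$$\frac{1-\delta}{1+\delta}\le\frac{L}{L^\circ}\le\frac{1+\delta}{1-\delta}.$$

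For a sense of scale, take an order of size $r$ on a pool with price slope $\lambda$, which fails if the pool has been displaced by more than $S$. The last column assumes an impact of 1 basis point and a tolerance of 50.

| Regime | Expected loss | Example |
|---|---|---|
| Perfect sandwich | $\lambda r^2(\frac12+S/r)$ | 50.5 bp |
| Auction, two bidders | $\lambda r^2(\frac12+\log(1+S/r))$ | 4.4 bp |
| Passthrough, or raffle as $N\to\infty$ | $\frac12\lambda r^2$ | 0.5 bp |

### 1.3 Related work

**Sandwiching protected flow.** The market model, the coupling and the lamination equation are from [1]. Gogol et al. [2] study sandwiches that may fail to land, and Mazorra, Schlegel and Mamageishvili [3] solve a timing game between backrunners. Heimbach et al. [4] measure attacks on protected flow and discuss the risk of an intervening backrun. Lin, Li and Lai [5] find the pure equilibria of an auction for the indivisible right to sandwich one order on a constant product pool. They list multiple victims, general pools and richer allocation mechanisms as open problems. We know of no earlier equilibrium analysis of laminated batches in which the two legs are sold separately.

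**Redesigning the venue.** Sequencing rules [6] and mechanisms such as RediSwap [7] and Otter [8] obtain guarantees by controlling how trades are constructed or ordered. The mechanisms here never read a quote or consult a reference price.

**Auction theory.** Our equilibrium bid function is that of the informed bidder in Engelbrecht-Wiggans, Milgrom and Weber [9]. Here the value is created by a hidden, randomised investment, as in Gul's hold-up model [10], and the informed bidder is selected by the previous auction. Mixed equilibria for complementary items are studied by Hassidim et al. [11], and common value auctions under arbitrary information by Bergemann, Brooks and Morris [12]. We borrow from Feldman et al. [13] the device of bidding an independent sample of the equilibrium price.

**Lotteries.** The raffle is Tullock's contest [14]. Proportional allocation appears in robust common value auctions [15] and in Sybil-proof procurement [16]. Chen et al. [17] soften highest-bid-first ordering so that a user can deter frontrunning with her own bid.

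### 1.4 Future directions

- For $N\ge3$ we bound the equilibria but do not classify them. Except in the symmetric case, those bounds concern the whole batch.
- Swap fees, private reference prices and private signals about order flow are outside the model.
- Repeated batches may allow collusion that no one-shot equilibrium captures.

## 2 Model

### 2.1 Markets

Measure the pool's reserve of the risky asset by its displacement $s$ from equilibrium. The marginal price $\phi(s)$ is decreasing, and $\phi(0)=p_{\mathcal O}$ is the reference price. The *opportunity cost*
$$C(s)=\int_0^s(p_{\mathcal O}-\phi(x))\,dx$$
is convex and nonnegative. Moving the pool from $x$ to $y$ and hedging on the reference market earns $C(x)-C(y)$. Quotes lie in a compact interval $A\ni0$ inside the domain of $\phi$.

**2.1 Definition** (Orders). Order $k\in\{1,\dots,K\}$ is a random map $T_k$ from the depth before execution to the depth after. Its *backrun value* is $X_k(s)=\mathbb E\,C(T_k(s))$. We assume that $X_k$ is bounded and upper semicontinuous on $A$, and that $X_k(0)>0$.

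For the top of the block, $X_0$ is the constant function $\mathbb E\,C(x_0)$, where $x_0$ is the opening depth. We assume $0<X_0<\infty$.

A market order has $T(s)=s+r$. A sell order of size $r>0$ with *tolerance* $S\ge0$ has $T(s)=s+r$ for $s\le S$ and $T(s)=s$ otherwise. A trader who meets the pool at depth $s$ loses $X_k(s)-C(s)$ in expectation, relative to the reference price.

**2.2 Definition** (Sandwich value). For $q\in[0,1]$ put $V_k(q)=\max_{s\in A}\{qX_k(s)-C(s)\}$. A maximiser is called *$q$-optimal*. Let $\sigma_k(q)$ be the largest maximiser, which is a Borel function of $q$. Put $L_k^*=2\int_0^1V_k$.

In particular $V_0(q)=qX_0$ and $L_0^*=X_0$. We drop the index $k$ when it is fixed.

**2.3 Lemma.**

1. *$V$ is convex and Lipschitz, with $V(0)=0$. The function $\beta(q)=V(q)/q$ is positive, continuous and nondecreasing on $(0,1]$.*
2. *If $s$ is $q$-optimal, then $X(s)\ge C(s)$ and $X(s)$ is a subgradient of $V$ at $q$. If $V$ is differentiable at $q\in(0,1)$, then $X(s)=V'(q)$ and $C(s)=qV'(q)-V(q)$.*
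3. *$\int_0^1C(\sigma(q))\,dq=V(1)-L_k^*$ and $\int_0^1[X(\sigma(q))-C(\sigma(q))]\,dq=L_k^*$.*

*Proof.* $V$ is a maximum of affine functions with bounded slopes. It vanishes at $0$ and is at least $qX(0)$. This gives (1). If $s$ is $q$-optimal, then $X(s)-C(s)\ge V(q)\geq 0$, and $V(z)\ge V(q)+(z-q)X(s)$ for all $z$. This gives (2). Integration by parts gives (3). ∎

The next condition is used only where we say so.

**2.4 Definition** (Regularity). Order $k$ is *regular* if $\big|\sqrt{X_k(s)}-\sqrt{X_k(0)}\big|\le\sqrt{C(s)}$ for all $s\in A$.

**2.5 Lemma.** *On a linear or constant product pool, a sell order of size $r$ with no limit, or with tolerance $S\ge r$, is regular. So are the corresponding exact-input buy orders, and random mixtures of all these.*

*Proof.* For a linear pool, $C=g^2$ with $g(s)=s\sqrt{\lambda/2}$. For a constant product pool, choose units so that the reserves are $(1+s,1/(1+s))$. Then $C=g^2$ with $g(s)=\sqrt{1+s}-1/\sqrt{1+s}$.

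In both cases $g$ is increasing and concave, and $g(0)=0$. Hence $|g(s+r)-g(r)|\le|g(s)|$, which gives the claim when the order executes. When it fails we have $s>r$, so $X(s)=C(s)\ge X(0)$ and the claim again holds.

Buy orders are the mirror images of sell orders: under $s\mapsto-s$ for a linear pool, and under exchange of the two reserves for a constant product pool. Both maps preserve $C$. For mixtures, apply the triangle inequality in $L^2$ to $\sqrt{C(T(s))}$ and $\sqrt{C(T(0))}$. ∎

### 2.2 Game

There are $N\ge2$ players, and we write $\kappa=N/(N-1)$. For each slot $k=0,\dots,K$, player $i$ submits a bid $b_{i,k}\ge0$ and a quote $s_{i,k}\in A$. The highest bidder $\alpha(k)$ wins the slot and pays her bid, and her quote $y_k$ is executed. Ties are broken by priority orders, drawn independently for each slot from arbitrary fixed distributions. By convention $y_{-1}=0$ and nobody holds slot $-1$.

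**Actions and utilities.** Averaging over order flow, player $i$ receives
$$U_i=\sum_{k:\,\alpha(k)=i}\big[X_k(y_{k-1})-C(y_k)-b_{i,k}\big].$$
It is convenient to group these terms by order:
$$U_i=\sum_{k=0}^K\pi_{i,k}-\mathbf 1_{\alpha(K)=i}\,C(y_K),$$
$$\pi_{i,k}=\mathbf 1_{\alpha(k)=i}\big(X_k(y_{k-1})-b_{i,k}\big)-\mathbf 1_{\alpha(k-1)=i}\,C(y_{k-1}).$$
Her *gross gain* from order $k$ is $\pi_{i,k}$ with the bid left out.

**2.6 Definition** (Loss and revenue). Put $Y_k=X_k(y_{k-1})$ and $L_k=\mathbb E[Y_k-C(y_{k-1})]$. Let $R_k$ be the expected revenue of slot $k$. Let $L$, $R$, $L^*$ and $L^\circ$ be the sums over $k=0,\dots,K$ of $L_k$, $R_k$, $L_k^*$ and $X_k(0)$ respectively.

Thus $\sum_i\mathbb E\pi_{i,k}=L_k-R_k$.

### 2.3 Interpretation

Bids and quotes are sealed: nobody learns the outcome of one slot before bidding on the next. Every slot is filled, as in [1]. A player stays out of a slot by bidding and quoting $0$. If she then wins it on a tie, she gains $Y_k\ge0$ at no cost.

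The term $L_0=X_0$ is loss-versus-rebalancing [18], which falls on liquidity providers and does not depend on play. The traders' total loss is $L-X_0$.

### 2.4 Information structures

Players share a common belief about the order flow, and their actions are independent of its realisation. This covers both fully visible orders and blind ones. A *Nash equilibrium* may use independent mixed strategies. We also allow correlated play.

**2.7 Definition** (Regret). Fix a distribution of action profiles with integrable bids. Let $D_i$ be the supremum of player $i$'s expected utility over fixed actions, when the others play as before. The *total regret* is $\Delta=\sum_i(D_i-\mathbb EU_i)_+$. A *coarse correlated equilibrium* (CCE) is a distribution with $\Delta=0$.

Staying out gives nonnegative utility, so $D_i\ge0$. Since gross gains are bounded, it also follows that bids are integrable in any Nash equilibrium. Summing utilities gives
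$$\sum_iD_i+R\le L+\Delta.\tag{1}$$

For a random bid $b$ with distribution function $F$, its *rank* is $u=F(b-)+\xi\,(F(b)-F(b-))$, where $\xi$ is an independent uniform variable. Then $u$ is uniform on $[0,1]$, and $b=F^{-1}(u)$ almost surely, where $F^{-1}$ is the quantile function. The letter $Q$ always denotes a fresh uniform variable on $[0,1]$.

### 2.5 Solution

**2.8 Proposition** (Existence). *The following profile is a Nash equilibrium for every $N\geq2$.*

- *Players $i=1,2$ draw independent uniform variables $Q_{i,1},\dots,Q_{i,K}$. They quote $\sigma_k(Q_{i,k})$ in slot $k-1$ and bid $\beta_k(Q_{i,k})$ in slot $k$. They bid $X_0$ in slot $0$ and quote $0$ in slot $K$.*
- *All other players stay out.*

*In this equilibrium $L_k=R_k=L_k^*$ for all $k$, and $y_{k-1}$ has the law of $\sigma_k(Q)$ for $k\geq1$.*

*Proof.* Fix $k\geq1$. The winner of slot $k-1$ is independent of the variables $Q_{i,k}$. So $y_{k-1}$ has the stated law, and $L_k=L_k^*$ by Lemma 2.3. Also $R_k=\int_0^12q\beta_k(q)\,dq=L_k^*$, while $L_0=R_0=X_0$. The utilities therefore sum to zero, and it suffices to show that no fixed action gives any $\pi_{i,k}$ a positive expectation. This is clear for $k=0$.

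Let $k\ge1$ and let $b$ be the deviator's bid in slot $k$. Call $z$ *affordable* if $z=0$ or $\beta(z)\le b$. For such $z$ we have $V(z)-zb\le0$. Condition on $\alpha(k-1)$, which is independent of the opponents' variables $Q_{j,k}$ and of the priority order in slot $k$.

If $\alpha(k-1)=i$, she wins slot $k$ with an affordable probability $z$. She then earns at most $V(z)-zb$.

Otherwise $\alpha(k-1)$ is an opponent $j\in\{1,2\}$, since these players make positive bids. Condition also on all the randomness in slot $k$ other than $Q_{j,k}$. Up to a null set, she wins exactly when $Q_{j,k}\le z$, for some affordable $z$. She then earns $\int_0^z(V'(q)-b)\,dq=V(z)-zb$. ∎

We now show that two players cannot reach any other loss. The difficulty is that their strategies may be asymmetric and correlated arbitrarily across slots.

Let $N=2$, and fix independent mixed strategies and an order $k\ge1$. Write $j$ for the opponent of $i$, and use the following notation:

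- $m_i$ is the part of $i$'s action consisting of her bids in slots $\le k-1$ and her quotes in slots $\le k-2$;
- $s_i$ is her quote in slot $k-1$;
- $b_i$ is her bid in slot $k$, with distribution function $F_i$ and rank $u_i$;
- $w_i=\mathbf 1_{\alpha(k-1)=i}$, so that $w_1+w_2=1$.

Freezing $m_i$ at $m$ and averaging over everything else, define
$$H_i(m;s,q)=\mathbb E\Big[w_i\big(\mathbf 1_{u_j\le q}X(s)-C(s)\big)+w_j\mathbf 1_{u_j\le q}X(s_j)\ \Big|\ m_i=m\Big].$$
This is her gross gain if she quotes $s$ and beats the lowest fraction $q$ of her opponent's bids. Define also
$$G=\sum_{j=1}^2\mathbb E\big[w_j\big(V(u_j)-u_jX(s_j)+C(s_j)\big)\big].$$
The integrand is nonnegative by the definition of $V$.

**2.9 Lemma.** *We have*
$$\sum_{i=1}^2\mathbb E\int_0^1H_i(m_i;\sigma(q),q)\,dq=L_k+G.\tag{2}$$
*Suppose that $G=0$ and that, for both $i$, the quote $\sigma(q)$ maximises $H_i(m_i;\cdot,q)$ for almost all $(m_i,q)$. Then:*

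1. *$H_i(m_i;\sigma(q),q)=V(q)$ almost everywhere, and $L_k=L_k^*$.*
2. *If the $q$-optimal quote is unique for almost every $q$, then $y_{k-1}$ has the law of $\sigma(Q)$.*

*Proof.* By Lemma 2.3,
$$\int_0^1\big[\mathbf 1_{u\le q}X(\sigma(q))-C(\sigma(q))\big]dq=L_k^*-V(u).$$
Use $w_i=1-w_j$ and $\mathbb EV(u_j)=L_k^*/2$. The $i$th summand in (2) becomes
$$\big(\mathbb Ew_i-\tfrac12\big)L_k^*+\mathbb E\big[w_j\big(V(u_j)+(1-u_j)X(s_j)\big)\big].$$
On summing over $i$, the first terms cancel and the second terms give $L_k+G$.

(1) Since $G=0$, the quote $s_j$ is almost surely $u_j$-optimal on $\{w_j=1\}$. In particular $X(s_j)=V'(u_j)$ there. Fix $m$ outside a null set and put
$$\Gamma(q)=\mathbb E[w_i\mathbf 1_{u_j\le q}\mid m_i=m],\qquad p=\Gamma(1).$$
The rank $u_j$ is uniform and independent of $m_i$. So $\Gamma$ is nondecreasing and $1$-Lipschitz, and on $\{w_j=1\}$ the rank $u_j$ has measure $du-d\Gamma(u)$. Therefore
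$$H_i(m;s,q)=\Gamma(q)X(s)-pC(s)+V(q)-\int_0^qV'\,d\Gamma.\tag{3}$$
If $p=0$, this equals $V(q)$.

If $p>0$, put $z=\Gamma/p$. By (3), the maximisation hypothesis says that $\sigma(q)$ is $z(q)$-optimal for almost every $q$. Hence $V'(q)=X(\sigma(q))$ is a subgradient of $V$ at $z(q)$. So the Lipschitz function
$$t\mapsto V(z(t))-V'(q)z(t)$$
has a minimum at $t=q$. It follows that $(V\circ z)'=V'z'$ almost everywhere, and integrating gives
$$pV(z(q))=\int_0^qV'\,d\Gamma .$$
At $s=\sigma(q)$ the first two terms of (3) sum to $pV(z(q))$, so $H_i=V(q)$. Now (2) gives $L_k=L_k^*$.

(2) On $\{w_j=1\}$ we have $y_{k-1}=\sigma(u_j)$. Let $\nu$ be the law of $\sigma(Q)$. If $p>0$, the continuous distribution function $z$ pushes $d\Gamma$ forward to $p$ times Lebesgue measure. Uniqueness of optimal quotes then gives $\sigma(u)=\sigma(z(u))$ for $d\Gamma$-almost every $u$.

So $\sigma$ pushes $d\Gamma$ forward to $p\nu$, which is also true when $p=0$. It therefore pushes $du-d\Gamma$ forward to $(1-p)\nu$. Averaging over $m$ shows that $y_{k-1}$ has measure $(\mathbb Ew_j)\nu$ on $\{w_j=1\}$. Sum over $j$. ∎

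**2.10 Theorem** (Uniform coupling law). *Let $N=2$. In every Nash equilibrium, both players have expected utility zero and $L_k=R_k=L_k^*$ for every $k$. Each player's bid in slot $k$ has the law of $\beta_k(Q)$. If $k\geq1$ and the $q$-optimal quote for order $k$ is unique for almost every $q$, then $y_{k-1}$ has the law of $\sigma_k(Q)$.*

*Proof.* We treat the last order and then remove it. Let $k=K\ge1$.

Almost every action played is a best reply. The quote in slot $K$ can only cost money, so $C(y_K)=0$ almost surely. Let $\Pi_i$ be the conditional expectation of $\pi_{i,K}$ given $i$'s action. The earlier terms of $U_i$ depend on her action only through $m_i$. Hence, almost surely, no other choice of $(s_i,b_i)$ improves on $\Pi_i$.

*Step 1: buying a quantile.* We claim that almost surely
$$\Pi_i\ge H_i(m_i;s,q)-qF_j^{-1}(q)\qquad\text{for all }s\in A,\ q\in(0,1).\tag{4}$$
Let $t=F_j^{-1}(q)$, and choose $\theta\in[0,1]$ with $q=(1-\theta)F_j(t-)+\theta F_j(t)$. Given the actions and priority orders, the event $u_j\le q$ has probability $\mathbf 1_{b_j<t}+\theta\mathbf 1_{b_j=t}$.

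Let $i$ quote $s$, and bid $t+\varepsilon$ with probability $\theta$ and $(t-\varepsilon)_+$ otherwise. If $t>0$, her payoff from order $K$ tends to the right side of (4) as $\varepsilon\downarrow0$. If $t=0$ she may win more often, but the extra wins are free and have nonnegative value. This proves (4).

*Step 2: each player imitates the other.* Put $s=\sigma(q)$ in (4), integrate over $q$, take expectations and sum over $i$. By (2),
$$L_K-R_K\ \ge\ L_K+G-\sum_j\int_0^1qF_j^{-1}(q)\,dq .$$
The integral is half the expected maximum of two independent copies of $b_j$, so it equals $\frac12\int_0^\infty(1-F_j^2)$. Also $R_K=\int_0^\infty(1-F_1F_2)$. The inequality therefore rearranges to
$$G+\frac12\int_0^\infty(F_1-F_2)^2\le0 .$$
Hence $G=0$ and $F_1=F_2$. Moreover, (4) is an equality at $s=\sigma(q)$ for almost every action and almost every $q$.

*Step 3: profits vanish.* By (4) and this equality, $\sigma(q)$ maximises $H_i(m_i;\cdot,q)$ almost everywhere. Lemma 2.9 now gives $L_K=L_K^*$ and the law of $y_{K-1}$. It also gives
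$$\Pi_i=V(q)-qF_j^{-1}(q)\quad\text{for almost every }q.$$
The left side does not depend on $q$. Letting $q\downarrow0$ shows that $\Pi_i=0$. Thus $F_j^{-1}=\beta$ almost everywhere, and $R_K=L_K$.

*Step 4: induction.* In the game with $K-1$ orders, let each player use $m_i$ and quote $0$ in the last slot. Since $\Pi_i=0$, her expected utility is unchanged.

Any deviation in the shorter game can be matched in the longer one by keeping its $m$-part, quoting $0$ in slot $K-1$ and staying out of slot $K$. So the shortened profile is a Nash equilibrium. It has the same bids in slot $k$, and the same $L_k$, $R_k$ and $y_{k-1}$, for every $k<K$.

Finally, when $K=0$, Steps 1–3 apply with $H_i=qX_0=V_0(q)$ and $G=0$. ∎

### 2.6 Many arbitrageurs

Two deviations control every equilibrium. Attempting sandwiches shows that revenue and profits cannot both be small. Attempting to intercept the sandwiches of others shows that manipulation cannot be large.

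**2.11 Theorem.** *For every $N\ge2$, every distribution of play with total regret $\Delta$ satisfies*
$$\tfrac14L^*-\Delta\ \le\ L\ \le\ 2\kappa L^*+\Delta.$$
*If all orders are regular, then also $L\ge\frac12L^*-\frac32L^\circ-\Delta$.*

*Proof.* Let $F_k$ be the distribution function of the winning bid in slot $k$, and let $u_k$ be the rank of that bid.

*Lower bound.* Fix $q\in(\frac12,1)$ and put $z=2-1/q$. Let player 1 bid $F_k^{-1}(q)+\varepsilon$ in every slot $k$. Let her quote $\sigma_k(z)$ in slot $k-1$ and $0$ in slot $K$. She wins each slot with probability at least $q$.

If she wins slot $k-1$ with probability $p\geq q$, she wins both $k-1$ and $k$ with probability at least $p-(1-q)$. Evaluate $X_k$ and $C$ at $\sigma_k(z)$, where $X_k\ge C$. Her gross gain from order $k$ is at least
$$p(X_k-C)-(1-q)X_k\ \ge\ (2q-1)X_k-qC\ =\ qV_k(z).\tag{5}$$
For $k=0$ her gross gain is at least $qX_0\ge qV_0(z)$. Letting $\varepsilon\downarrow0$,
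$$D_1+\sum_kF_k^{-1}(q)\ge q\sum_kV_k(2-1/q).$$
Integrate over $q\in(\frac12,1)$ and use (1):
$$L+\Delta\ \ge\ \sum_k\int_0^1\frac{V_k(z)}{(2-z)^3}\,dz.\tag{6}$$
Both $\beta_k(z)$ and $(2-z)^{-3}$ are nondecreasing. Chebyshev's integral inequality for the probability measure $2z\,dz$ gives
$$\int_0^1\frac{V_k(z)}{(2-z)^3}\,dz\ \ge\ L_k^*\int_0^1\frac{z\,dz}{(2-z)^3}=\frac{L_k^*}4 .\tag{7}$$

For a regular order, put $\rho=\sqrt{X_k(0)}$. For $z<1$,
$$V_k(z)\le\max_{a\geq0}\{z(a+\rho)^2-a^2\}=\frac{z\rho^2}{1-z}.$$
The same bound holds for $k=0$. Since $(2-z)^{-3}\ge1-3(1-z)$, the $k$th integral in (6) is at least $\frac12L_k^*-\frac32\rho^2$.

*Upper bound.* Let player $i$ choose a parity and quote $0$ everywhere. She bids $F_k^{-1}(Q)+\varepsilon$ in the slots of that parity and $0$ in the others. Compare this with the original play, keeping the opponents' actions and the priority orders fixed.

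Let $k$ have the chosen parity. If $\alpha(k-1)\ne i$ originally, then lowering her bid leaves the winner of slot $k-1$ unchanged, so slot $k$ is still worth $Y_k$. She wins it whenever $Q\ge u_k$, and her expected payment for it is at most $R_k+\varepsilon$. Adding the two parities and letting $\varepsilon\downarrow0$,
$$2D_i\ \ge\ \sum_k\mathbb E\big[(1-u_k)Y_k\mathbf 1_{\alpha(k-1)\ne i}\big]-R .$$
Sum over $i$, and use $N\ge2$ and (1):
$$\sum_k\mathbb E[(1-u_k)Y_k]\ \le\ \frac{2\sum_iD_i+NR}{N-1}\ \le\ \kappa(L+\Delta).$$

Put $q_k=1-(1-u_k)/(2\kappa)$. By the definition of $V_k$,
$$Y_k-C(y_{k-1})\le V_k(q_k)+(1-q_k)Y_k.$$
The density of $q_k$ is at most $2\kappa$, so
$$L_k\le\kappa L_k^*+\frac1{2\kappa}\mathbb E[(1-u_k)Y_k].\tag{8}$$
Summing gives $L\le\kappa L^*+\frac12(L+\Delta)$, which is the claim. ∎

### 2.7 Trader experience

The next three examples describe what a trader faces in the equilibria of 2.8 and 2.10.

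**2.12 Example** (Convex price curves). Let $\phi$ be convex and strictly decreasing, as for a constant product pool. Consider a sell order of size $r$ and tolerance $S$, with $[0,S]\subseteq A$. For $q\in(0,1)$, quotes outside $[0,S]$ do worse than $0$. Inside, the objective has derivative $qC'(s+r)-C'(s)$.

Since $C'$ is strictly log-concave on the positive axis, $C'(s)/C'(s+r)$ is strictly increasing. So optimal quotes are unique, and
$$\mathbb P[y_{k-1}\le x]=\frac{p_{\mathcal O}-\phi(x)}{p_{\mathcal O}-\phi(x+r)}\qquad(0\le x<S).$$
Integrating the loss $C(s+r)-C(s)$ against this law gives
$$L_k^*=C(r)+\int_0^S\frac{(\phi(x)-\phi(x+r))^2}{p_{\mathcal O}-\phi(x+r)}\,dx .$$

**2.13 Example** (Linear impact). For $\phi(s)=p_{\mathcal O}-\lambda s$ these formulas become
$$\mathbb P[y_{k-1}>x]=\frac r{r+x}\quad(0\le x<S),\qquad L_k^*=\lambda r^2\Big(\frac12+\log\Big(1+\frac Sr\Big)\Big).$$
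If $S>r$, then half the time the order meets a price displaced by more than its own impact.

**2.14 Example** (Zeta function). Let $\phi(s)=p_{\mathcal O}e^{-\lambda s}$ and $A=[0,S]$. Take a random market order with $M=\mathbb Ee^{-\lambda r}<1$. The objective has the decreasing derivative $p_{\mathcal O}[(1-qM)e^{-\lambda s}-(1-q)]$. So the trader meets the price
$$p_{\mathcal O}\max\{Z(Q),e^{-\lambda S}\},\qquad Z(q)=\frac{1-q}{1-qM}.$$
This is the zeta function of [1], evaluated at a uniformly random argument.

When the logarithm is large, the constants $\frac12$ and $2\kappa$ in Theorem 2.11 are exact.

**2.15 Proposition.** *Fix $N\geq2$, $K\ge1$, $X_0$, $\lambda$ and $r$. Let every order be as in Example 2.13, with $A=[0,S]$. As $S\to\infty$, the limit points of $L/L^*$ over CCEs form the interval $[\frac12,2\kappa]$.*

*Proof.* Here $L^\circ$ is fixed and $L^*\to\infty$. So all limit points lie in the interval, by Lemma 2.5 and Theorem 2.11. The set of limit points is closed, so it remains to attain each $c\in(\frac12,2\kappa)$.

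Choose units so that $C(s)=s^2$ and $X(s)=(s+1)^2$. Then $L_k^*=2\log S+O(1)$ for $k\ge1$. Put $\tau(q)=\min\{S,cq/(1-q)\}$ and $h_0(q)=q+X_0$. For $k\ge1$ put
$$h_k(q)=q+1+\max\Big\{\frac{V(q)}q,\ \frac1{\kappa q}\int_0^qX(\tau(u))\,du\Big\}.$$
Both terms in the maximum are continuous and nondecreasing.

Draw independent uniform variables $Q_0,\dots,Q_K$ and independent uniformly random players $j_0,\dots,j_K$. In slot $k$ everybody bids $h_k(Q_k)$, except that $j_k$ adds $\varepsilon\in(0,1)$. For $k\ge1$, player $j_{k-1}$ quotes $\tau(Q_k)$ in slot $k-1$. All other quotes are $0$. Then, for $k\geq1$,
$$L_k=1+2\,\mathbb E\tau(Q)=2c\log S+O(1).$$

Put $\gamma=\max\{1,c^2/\kappa\}$, so that $\gamma<2c$. We have $V(q)/q\le1/(1-q)$ and $\tau(u)\le c/(1-u)$. Hence
$$h_k(q)\le\frac\gamma{1-q}+3+\frac{2c}q\log\frac1{1-q}.$$
Also $h_k(1)=O(S)$, because $V(1)=2S+1$ and $\mathbb E\tau(Q)^2\le2cS$. Splitting the integral at $q=1-1/S$ gives $R_k\le\gamma\log S+O(1)$. For large $S$, each player's utility $(L-R)/N$ therefore exceeds $1$.

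Fix such an $S$ and consider a deviation. Each $h_k$ increases with slope at least $1$, so a fixed bid lies in $[h_k(Q_k),h_k(Q_k)+\varepsilon]$ with probability at most $\varepsilon$. Such bids are bounded, as are gross gains. So, at a cost of $O(\varepsilon)$ uniformly over deviations, we may assume that she wins slot $k$ exactly when $Q_k<q_k$, for some thresholds $q_k$. She then pays at least $h_k(q_k)$ when she wins.

Slot $0$ yields no profit. For $k\geq1$, if she wins slot $k-1$, her gross gain from order $k$ is at most $V(q_k)$. If she loses it, the winning quote is $\tau(Q_k)$ with probability $1/\kappa$ and $0$ otherwise. Her gross gain is then at most $q_k+\kappa^{-1}\int_0^{q_k}X(\tau(u))\,du$. Both amounts are at most $q_kh_k(q_k)$.

Thus $D_i=O(\varepsilon)$, and for small $\varepsilon$ the distribution is a CCE. Finally, $L/L^*\to c$. ∎

**2.16 Remark** (Rebates). Suppose a fraction $\theta$ of the revenue of slot $k$ is returned to trader $k$. With two bidders, her expected net loss is exactly $(1-\theta)L_k^*$ in every Nash equilibrium. A full rebate makes her whole in expectation. Any smaller fixed share leaves the logarithm in place.

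## 3 Generalisations

### 3.1 Other payment rules

Let the highest bid win each slot, but let the payments be arbitrary measurable functions of the bids in that slot. This includes second-price and all-pay auctions. For example, with two players the profile of Proposition 2.8 is an equilibrium of the all-pay auction, by the same proof, once the bid in each slot $k\geq0$ is changed to $V_k(Q_{i,k})$.

**3.1 Theorem.** *Consider a Nash equilibrium with integrable payments in which all players use the same mixed strategy. Suppose that $k\ge1$ and that the bids in slots $k-1$ and $k$ are atomless. Then*
$$\tfrac14L_k^*\le L_k\le2\kappa L_k^*.$$
*If $N=2$, then $L_k=L_k^*$.*

*Proof.* Split an action into three parts: the part $m$ of §2.5, the quote in slot $k-1$, and the part $n$ consisting of the bids and quotes in slots $\ge k$. Apart from the gross gain from order $k$, each term of utility depends only on the players' $m$-parts or only on their $n$-parts.

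Call a deviation a *recoupling* if it preserves the separate laws of $m$ and $n$. A recoupling changes only the expected gross gain from order $k$, so it cannot increase that gain. The equilibrium gross gains sum to $L_k$. We use three recouplings.

First, give the bids in slots $k-1$ and $k$ the same rank $f$. Each then wins with probability $q=f^{N-1}$, and $q$ has density at least $1/(N-1)$. Quote $\sigma(2-1/q)$ if $q>\frac12$, and $0$ otherwise. By (5) and (7), the gross gain is at least $L_k^*/(4(N-1))$. Summing over players gives the lower bound.

Second, redraw $n$ independently and quote $0$. Let $f$ be the highest rank in slot $k$ in the original play, so that $u=f^N$ is uniform. A player other than $\alpha(k-1)$ collects $Y_k$ with conditional probability at least $1-f\ge(1-u)/N$. Summing over players gives $\mathbb E[(1-u)Y_k]\le\kappa L_k$. The upper bound follows from (8).

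Third, for $N=2$, redraw $n$ independently and quote $\sigma(q)$, where $q$ is the rank of the new bid. By (2), the two gross gains sum to $L_k+G$. Hence $G=0$ and both recouplings are best replies. Neither can then be improved by changing the quote, so $\sigma(q)$ maximises $H_i(m_i;\cdot,q)$ almost everywhere. Apply Lemma 2.9. ∎

Symmetry is needed here. In second-price auctions, one player can bid prohibitively high everywhere while the rest stay out. This is an equilibrium in which she sandwiches every order.

### 3.2 Raffles

Now let every player pay her bid, and put $B_k=\sum_ib_{i,k}$, so that $R_k=\mathbb EB_k$. Slot $k$ goes to $i$ with probability $b_{i,k}/B_k$, independently across slots. If $B_k=0$, the priority order decides. Inequality (1) still holds.

Splitting a bid among several identities only randomises one's quote, so Sybil identities confer no advantage.

The reason to expect an improvement is as follows. Against rival spending $B$, a winning probability $q$ costs $Bq/(1-q)$. For a regular order, a coupling $q$ is worth at most $X(0)\,q/(1-q)$. So the price of near certainty rises as fast as its value.

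**3.2 Theorem.** *Suppose all orders are regular, let $N\geq2$, and put $\delta=\sqrt{3/(N+2)}$. Every distribution of play in the raffle with total regret $\Delta$ satisfies*
$$\frac L{L^\circ}\le\frac{1+\delta+2\sqrt{\Delta/L^\circ}}{1-\delta}.$$
*In a CCE we also have $L/L^\circ\ge(1-\delta)/(1+\delta)$ and $R/L^\circ=1+O(\delta)$, with an absolute implied constant.*

*Proof.* Put
$$\rho_k=\sqrt{X_k(0)},\qquad \mu_k=\mathbb E\sqrt{Y_k},\qquad a_k=\mu_k\sqrt{1-1/N}.$$
We use the Euclidean norm on vectors indexed by $k$, so that $\|\rho\|^2=L^\circ$.

Let player $i$ quote $0$ everywhere, bid constants $t_k>0$ in the slots of one parity, and bid $0$ in the others. Withdrawing from slot $k-1$ does not reduce any opponent's chance of winning it. She wins slot $k$ with probability at least $t_k/(t_k+B_k)$. Add the two parities and sum over players:
$$2\sum_iD_i\ \ge\ \sum_k\Big((N-1)\,\mathbb E\frac{t_kY_k}{t_k+B_k}-Nt_k\Big).$$
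By Cauchy–Schwarz, $\mathbb E[Y_k/(t_k+B_k)]\ge\mu_k^2/(t_k+R_k)$. Also
$$\sup_{t>0}\Big\{\frac{a_k^2t}{t+R_k}-t\Big\}=\big(a_k-\sqrt{R_k}\big)_+^2.$$
Hence
$$\sum_iD_i\ \ge\ \frac N2\sum_k\big(a_k-\sqrt{R_k}\big)_+^2.\tag{9}$$
For $x\ge0$ we have $x^2+\frac N2(a-x)_+^2\ge\frac N{N+2}a^2$. So (1) and (9) give
$$L+\Delta\ \ge\ \frac{N-1}{N+2}\|\mu\|^2=(1-\delta^2)\|\mu\|^2.\tag{10}$$

On the other hand, regularity says that $C(y_{k-1})\ge(\sqrt{Y_k}-\rho_k)^2$. This also holds for $k=0$, where both sides vanish. Thus $L_k\le2\rho_k\mu_k-\rho_k^2$, and so
$$L\le2\|\rho\|\|\mu\|-\|\rho\|^2.\tag{11}$$

Put $x=\|\mu\|/\|\rho\|$. Together, (10) and (11) give $(x-1)^2\le\delta^2x^2+\Delta/L^\circ$. Hence
$$|x-1|\le\delta x+\sqrt{\Delta/L^\circ}.$$
So $x\le(1+\sqrt{\Delta/L^\circ})/(1-\delta)$, and (11) gives the upper bound.

If $\Delta=0$, then $x\ge1/(1+\delta)$, and (10) gives the lower bound. Finally, (1), (9) and the triangle inequality give
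$$\|a\|-\sqrt{2L/N}\ \le\ \sqrt R\ \le\ \sqrt L.$$
Since $\delta\le\sqrt3/2$, both ends are $(1+O(\delta))\sqrt{L^\circ}$. ∎

The bound does not depend on the tolerances, the order sizes or the length of the batch. The mechanism does not need to know any of them.

**3.3 Remark** (Existence). The raffle is discontinuous at $B_k=0$. Suppose the $X_k$ are continuous and every bid must be at least $\eta>0$. Very large bids are dominated, so we may bound bids above. A game with compact metric action spaces and continuous payoffs has a mixed Nash equilibrium [19].

Adding $\eta$ to each deviating bid in the proof shows that any such equilibrium obeys the upper bound of Theorem 3.2, with $\Delta$ replaced by $N(K+1)\eta$.

### 3.3 Uniform pricing and unknown ordering

Macpherson [1] considers two further restrictions on arbitrageurs. In the first, slots $1,\dots,K$ are labelled by the orders they follow, and the order–slot pairs are executed in an independently drawn random sequence. In the second, each player must use one quote for all slots. In either variant, define the losses using the slot that actually precedes each order.

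**3.4 Proposition.** *With either or both restrictions, every CCE of the first-price auctions has $L\le4\kappa L^*$. If $X_1=\dots=X_K$, then also $L\ge\frac14L^*-V_1(1)$.*

*Proof.* For the upper bound, repeat the proof of Theorem 2.11, with the deviator selecting each slot independently with probability $\frac12$ in place of choosing a parity. Her quotes are all $0$, so the deviation is allowed. With probability at least $\frac14$, she selects a given slot and not its predecessor. Her expected payment is at most $R/2$ in the limit $\varepsilon\downarrow0$. Summing over players gives
$$(N-1)\sum_k\mathbb E[(1-u_k)Y_k]\le4\sum_iD_i+2NR\le2NL.$$
Now use (8) with $2\kappa$ in place of $\kappa$.

For the lower bound, let the deviator quote $\sigma_1(z)$ in every slot. Conditionally on the execution sequence, (5) is unchanged. She loses at most an additional $C(\sigma_1(z))$ in the last slot. Since $dq\le dz$, this subtracts at most $\int_0^1C(\sigma_1(z))\,dz\le V_1(1)$ from (6). ∎

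The correction $V_1(1)$ is the value of a single perfect sandwich and does not grow with $K$. In long batches of identically distributed orders, these restrictions therefore change the loss by at most a constant factor.
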